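# Iteration Bounds for Polynomial-Memory Message Passing on Packing Linear Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study packing linear programs with $n$ "at most one" constraints and many variables. An iteration is one reading of the variables. We show that every algorithm with memory polynomial in $n$ needs $\Omega(\min\{1/\epsilon,(n/\log n)^{1/3}\})$ iterations to estimate the optimal value within a factor $1-\epsilon$, and $\Omega(n/\log n)$ iterations to find the optimum. Both bounds allow randomization and unlimited computation. They hold on instances with polynomially many variables, constant weights, and a unique optimum that is integral; a variable may belong to many constraints. The second bound is tight up to logarithmic factors. For $\epsilon\ge n^{-1/3}$ so is the first: we give a randomized algorithm that takes $\tilde O(1/\epsilon)$ iterations and stores $\tilde O(n)$ variables. A modification finds an exact maximum weighted matching in any $n$-vertex graph with polynomially bounded integer weights, using $\tilde O(n)$ iterations and $\tilde O(n)$ bits.**

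## I. Introduction

Max-product message passing solves the bipartite Maximum Weighted Matching (MWM) problem when the optimum is unique [1], [2]. Cheng, Neely and Chugg [1] observed that it needs only three numbers per constraint node, however many variables the node touches. Their iteration bound is inversely proportional to the gap between the two best matchings. They closed by asking how far message passing applies to other linear programs (LPs) with integral solutions.

For max-product itself, much has been learned. It solves further classes of LPs with a unique integral optimum [3], [4], but that property alone does not guarantee success on packing problems (see [5]). A failure of one update rule leaves open whether another rule, perhaps with larger messages, converges quickly.

The fastest published general methods use memory polynomial in the number $n$ of constraints. With $m$ variables, Clarkson's method finds the exact optimum in $O(n\log m)$ iterations [6], [7]. An interior point method reaches accuracy $\epsilon$ in $\tilde O(\sqrt n\log(1/\epsilon))$ iterations [8]. To our knowledge, no published lower bound excludes a polylogarithmic number of iterations with this much memory.

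We exclude it for all update rules at once. With memory polynomial in $n$, polynomially many variables, and a unique optimum that is integral, the worst-case number of iterations is as follows, up to logarithmic factors.

| Accuracy | Lower bound (Theorem 2) | Upper bound |
|---|---|---|
| $\epsilon\ge n^{-1/3}$ | $1/\epsilon$ | $1/\epsilon$ (Theorem 1) |
| $1/\mathrm{poly}(n)\le\epsilon<n^{-1/3}$ | $n^{1/3}$ | $n^{1/2}$ [8] |
| exact solution | $n$ | $n$ [6], [7] |

The first and last rows are therefore settled. The middle row is not, but it shows that the polynomial iteration count of interior point methods cannot be removed in this model.

Section II defines the model. Section III gives the update rules, and Section IV proves their convergence. Section V proves the lower bound, which is the main result. Section VI modifies the algorithm for exact matching in general graphs. Section VII compares the results with earlier work, and Section VIII discusses what remains open.

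## II. Mathematical model

There are $n\ge2$ constraint nodes and $m\ge2$ variables. Variable $f$ is attached to a nonempty set $A_f$ of nodes and has a positive integer weight $w_f$. Let $w^*=\max_f w_f$. The packing LP is

$$\mathrm{OPT}=\max\Big\{\sum_f w_fx_f:\ x\ge0,\ \sum_{f:\,p\in A_f}x_f\le1\text{ for every node }p\Big\}.\tag{1}$$

Its dual places a price $y_p$ on each node. Writing $y(A)=\sum_{p\in A}y_p$ and $|y|=\sum_p y_p$,

$$\mathrm{OPT}=\min\{|y|:\ y\ge0,\ y(A_f)\ge w_f\text{ for every }f\}.\tag{2}$$

In bipartite MWM, each $A_f$ consists of one top node and one bottom node.

We call an instance *tight* if (1) has a unique optimum and that optimum is integral. An *$\epsilon$-estimate* is a number between $(1-\epsilon)\mathrm{OPT}$ and $\mathrm{OPT}$. We write $[N]=\{1,\dots,N\}$ and take $\log$ to base 2. The notation $\tilde O$ hides powers of $\log(mnw^*/\epsilon)$.

An *algorithm with $S$ bits of memory* repeatedly reads the pairs $(A_f,w_f)$ in a fixed but arbitrary order. It keeps at most $S$ bits between consecutive pairs and computes its answer from its final memory. It may use randomness and unlimited computation. One reading is an *iteration*. This is the multi-pass streaming model.

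The model contains max-product. The messages leaving a node are determined by the two largest incoming messages and the position of the largest, and one reading recomputes these for every node.

More generally, consider any scheme in which the variables contribute to polynomially many sums or maxima, of polynomial precision, whose results are announced after each round. A variable may keep a private state computed from its own data and the earlier announcements. Storing the announcements lets us recompute that state on demand, so polynomially many rounds need only polynomial memory. This covers synchronous auctions, multiplicative weights, and interior point methods that form and solve $n\times n$ Newton systems.

## III. Price update rules

In [1], the weights are perturbed to remove exact ties. We use a larger, random perturbation to limit near ties. Afterwards, only a few variables are nearly tight at any feasible price vector that the algorithm can represent, so these variables can be stored.

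Let $h=\lceil\log(20m)\rceil$, and let $k\ge4$ be an even integer. Choose a uniformly random polynomial of degree less than $k$ over $GF(2^h)$, and identify the variables with distinct field elements. The *level* $g_f$ is the number of leading zeros in the $h$-bit value of the polynomial at $f$. The levels are $k$-wise independent, are described by $kh$ bits, and satisfy

$$\Pr[g_f\ge j]=2^{-j},\qquad j=0,\dots,h.\tag{3}$$

Given $0<\epsilon<1$, set

$$\delta=\frac1{\lceil(h+2)/\epsilon\rceil},\qquad \theta=\frac\delta2,\qquad \Delta=\frac{\delta^2w^*}{2n},\qquad \hat w_f=w_f(1+\delta g_f).$$

Let $Y$ be the set of price vectors whose entries are multiples of $\Delta$ in $[0,2w^*]$. It has $(4n/\delta^2+1)^n$ elements. Take $k$ to be the least even integer with $2^k\ge160\,(4n/\delta^2+1)^n$. A preliminary reading finds $m$ and $w^*$. We obtain **Algorithm 1**:

---

1) Start with $y^{(0)}_p=2w^*$ at every node.

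2) In iteration $t$, read the variables and store
$$F=\{f:\ y^{(t-1)}(A_f)<\hat w_f+\delta w_f\}.$$

3) Solve (1) and (2) using only the variables in $F$, with weights $\hat w$. Let $x^\circ,y^\circ$ be optimal solutions. Set
$$y^{(t)}=(1-\theta)\,y^{(t-1)}+\theta\,y^\circ,\tag{4}$$
and round every entry up to a multiple of $\Delta$.

4) Stop after $T=\lceil\theta^{-1}\ln(2n/\delta)\rceil$ iterations. Output $y^{(T)}$ and the solution $x^\circ$ of largest $\hat w$-value seen.

---

## IV. Proof of Convergence

**Theorem 1:** For every instance of (1), with probability at least $9/10$, Algorithm 1 stores only $O(n\log(mn/\epsilon))$ variables at a time. It takes $O(\epsilon^{-1}\log^2(mn/\epsilon))$ iterations and returns $x,y$, feasible for (1) and (2), with $\sum_fw_fx_f\ge(1-\epsilon)|y|$.

The total memory, including the work space for step 3, is then polynomial in $n$ and $\log(mw^*/\epsilon)$.

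The prices depend on the levels, so we need a bound on near ties that holds for all price vectors simultaneously.

**Lemma 1:** Fix a family of $J$ vectors in $\mathbb Z^m$, where $2^k\ge160J$. With probability at least $9/10$, every vector $j$ in the family has the following property: if $g_f\le j_f$ for all $f$, then $g_f=j_f$ for fewer than $32k$ variables.

We use the tail bound of Bellare and Rompel [9]. If $k\ge4$ is even and $X$ is a sum of $k$-wise independent random variables in $[0,1]$, then for $a>0$,

$$\Pr[\,|X-\mathbb EX|\ge a\,]\le8\Big(\frac{k\,\mathbb EX+k^2}{a^2}\Big)^{k/2}.\tag{5}$$

Fix $j$. We may assume $j\ge0$, since otherwise the property holds vacuously. Among the variables with $j_f<h$, let $X$ count those with $g_f\ge j_f$, and let $Z$ count those with $g_f\ge j_f+1$. By (3), $\mathbb EZ=\mathbb EX/2$. There are two cases.

- If $\mathbb EX\ge16k$, apply (5) to $Z$ with $a=\mathbb EZ\ge8k$. This gives $\Pr[Z=0]\le8\cdot2^{-k}$.
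- If $\mathbb EX<16k$, apply (5) to $X$ with $a=16k$. This gives $\Pr[X\ge32k]\le8\cdot2^{-k}$.

Hence the probability that some $j$ has both $Z=0$ and $X\ge32k$ is at most $8J2^{-k}\le1/20$. The probability that some level equals $h$ is at most $m2^{-h}\le1/20$.

Outside these two events, $g\le j$ implies $Z=0$, and therefore $X<32k$. Moreover, $X$ counts every variable with $g_f=j_f$. This proves Lemma 1.

We now prove Theorem 1. First we show by induction that

$$y^{(t)}\in Y\quad\text{and}\quad y^{(t)}(A_f)\ge\hat w_f\ \text{ for every }f.\tag{6}$$

Since $\delta(h+1)\le1$, we have $\hat w_f+\delta w_f\le2w_f$. In particular, (6) holds at $t=0$. No entry of an optimal $y^\circ$ exceeds $2w^*$, because such an entry could be lowered. Thus the rounded update stays in $Y$.

If $f\in F$, both vectors in (4) give $A_f$ a total price of at least $\hat w_f$. If $f\notin F$, then

$$y^{(t)}(A_f)\ge(1-\theta)(\hat w_f+\delta w_f)\ge\hat w_f+\delta w_f-2\theta w_f=\hat w_f.$$

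This establishes (6).

To bound the storage, associate with each $y\in Y$ the vector

$$j_f=\Big\lfloor\frac{y(A_f)-w_f}{\delta w_f}\Big\rfloor.$$

These vectors do not depend on the levels. For $y=y^{(t-1)}$, (6) says that $g\le j$, and $F$ is exactly the set where $g_f=j_f$. By Lemma 1, with probability at least $9/10$, every stored set has fewer than $32k=O(n\log(n/\delta))$ elements.

Finally, let $V$ be the largest optimal value found in step 3. Then

$$|y^{(t)}|\le(1-\theta)|y^{(t-1)}|+\theta V+n\Delta,$$

and so

$$|y^{(T)}|\le2nw^*e^{-\theta T}+V+n\Delta/\theta\le V+2\delta w^*.$$

By (6), $y^{(T)}$ is feasible for (2), so $|y^{(T)}|\ge w^*$. It follows that $V\ge(1-2\delta)|y^{(T)}|$. The output $x$ is feasible for (1) and satisfies

$$\sum_fw_fx_f\ge\frac V{1+\delta h}\ge\big(1-\delta(h+2)\big)|y^{(T)}|\ge(1-\epsilon)|y^{(T)}|.$$

The iteration count follows from the definition of $T$. Theorem 1 is proved.

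## V. Proof of the Lower Bound

**Theorem 2:** There are constants $c>0$ and $n_0$ for which the following holds whenever $S\ge n\ge n_0$. Consider tight instances with at most $n$ nodes and at most $2nS^5$ variables, and algorithms with $S$ bits of memory that succeed with probability at least $2/3$ on each instance.

(i) For $0<\epsilon<1$, computing an $\epsilon$-estimate requires at least
$$c\min\{1/\epsilon,\ (n/\log S)^{1/3}\}-1$$
iterations, even if every weight is 5 or 6.

(ii) For $B\ge4\log n$, computing a $2^{-B}$-estimate requires at least
$$c\min\{(nB^2/\log S)^{1/3},\ n/\log S\}-1$$
iterations, even if every weight is at most $2^B$.

(iii) Finding the optimal solution requires at least $cn/\log S-1$ iterations. This holds even if all weights are 1 and the system obtained by replacing "at most one" with "exactly one" has a single feasible point.

We reduce from *pointer chasing*. Alice holds $\pi_A:[N]\to[N]$ and Bob holds $\pi_B:[N]\to[N]$, where $N$ is a power of two. Put $\pi_i=\pi_A$ for odd $i$ and $\pi_i=\pi_B$ for even $i$. Define

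$$v_0=1,\qquad v_i=\pi_i(v_{i-1}).$$

By the theorem of Nisan and Wigderson [10], a randomized protocol that computes the parity of $v_r$ with error at most $1/3$, using at most $r-1$ messages, must communicate

$$\Omega(N/r^2-r\log N)\ \text{ bits.}\tag{7}$$

The number $N$ must exceed the memory, so we cannot afford one node per pointer value. We represent a value by a set of nodes instead. Different sets then overlap, and a fractional solution can use the overlap to drift away from the true chain. The next two lemmas balance the number of nodes against the rate of this drift.

**Lemma 2:** For $N\ge2$ and $0<\eta\le1/2$, there are sets $C_1,\dots,C_N\subseteq[b]$ of a common size $d\ge1$ such that $|C_u\cap C_v|\le\eta d$ for $u\ne v$, and

$$b+1\le17\,\eta^{-2}\log N.$$

This is the usual random coding argument. Let $q=\lceil6/\eta\rceil$ and $d=\lceil2\eta^{-1}\log N\rceil$. Take the sets to be the graphs of independent uniformly random functions $[d]\to[q]$. Then $b=qd\le16.25\,\eta^{-2}\log N$, which gives the size bound.

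With $t=\lceil\eta d\rceil$, two of the functions agree in at least $t$ places with probability at most

$$\binom dt q^{-t}\le\Big(\frac{ed}{tq}\Big)^t\le2^{-t}\le N^{-2}.$$

There are fewer than $N^2$ pairs, so for some choice all intersections have size at most $t-1<\eta d$. This proves Lemma 2.

Fix such sets and an integer $L\ge3$. Our instance has control nodes $z_1,\dots,z_L$ and disjoint blocks of nodes $U_1,\dots,U_{L-1}$, each a copy of $[b]$. Write $C_u^{(i)}$ for the copy of $C_u$ in $U_i$.

Layer 1 has the single variable $x_{1,1}$. Each layer $i=2,\dots,L$ has a variable $x_{i,u}$ for every $u\in[N]$. Attach $x_{i,u}$ to

$$A_{i,u}=\{z_i\}\ \cup\ \big(U_{i-1}\setminus C_u^{(i-1)}\big)\ \cup\ C^{(i)}_{\pi_i(u)},\tag{8}$$

omitting the second part when $i=1$ and the third when $i=L$. Thus $x_{i,u}$ leaves a hole of shape $C_u$ in the preceding block and occupies the shape $C_{\pi_i(u)}$ in the next one. There are at most $LN$ variables, and the number of nodes is at most

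$$L(b+1)\le17L\,\eta^{-2}\log N.\tag{9}$$

Let $x^*$ set $x_{i,v_{i-1}}=1$ in every layer and all other variables to zero. In block $U_i$, layer $i$ fills exactly the hole left by layer $i+1$. So $x^*$ covers every node exactly once.

For any feasible $x$, define the *missing mass* and the *stray mass* of layer $i$ by

$$\lambda_i=1-\sum_ux_{i,u},\qquad s_i=\sum_{u\ne v_{i-1}}x_{i,u}.$$

The constraint at $z_i$ gives $\lambda_i\ge0$. Put $\Lambda=\sum_i\lambda_i$ and $G=(1-\eta)^{-L}$.

**Lemma 3:** Every feasible $x$ satisfies $s_i\le G\Lambda$ for all $i$. In particular, $\Lambda=0$ implies $x=x^*$.

For $i<L$, add the constraints at the $d$ nodes of $C^{(i)}_{v_i}$. The variable $x_{i,v_{i-1}}$ is attached to all of them. By Lemma 2, each $x_{i+1,u}$ with $u\ne v_i$ is attached to at least $(1-\eta)d$ of them. Dropping the other variables and dividing by $d$, we get

$$x_{i,v_{i-1}}+(1-\eta)s_{i+1}\le1.$$

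Since $1-x_{i,v_{i-1}}=\lambda_i+s_i$, this is

$$s_{i+1}\le\frac{s_i+\lambda_i}{1-\eta}.$$

We have $s_1=0$, so induction gives

$$s_i\le\sum_{j<i}(1-\eta)^{-(i-j)}\lambda_j\le G\Lambda.$$

If $\Lambda=0$, there is neither missing nor stray mass, and $x=x^*$. This proves Lemma 3.

**Lemma 4:** Let $K>G$ be an integer. Give $x_{L,u}$ weight $K+1$ when $\pi_L(u)$ is odd, and give every other variable weight $K$. Then the instance is tight and

$$\mathrm{OPT}=KL+\beta,\qquad\text{where }\beta=v_L\bmod2.$$

The solution $x^*$ has this value. For any feasible $x$, the base weight $K$ contributes $K(L-\Lambda)$. The extra unit in layer $L$ contributes at most $\beta$ from $x_{L,v_{L-1}}$ and at most $s_L$ from the other variables. By Lemma 3, the total is at most

$$KL+\beta-(K-G)\Lambda.$$

Hence $x^*$ is optimal, and every optimum has $\Lambda=0$ and equals $x^*$. This proves Lemma 4.

We can now prove Theorem 2. Take $N=2^{\lceil5\log S\rceil}$, so that $S^5\le N<2S^5$ and $\log N\le6\log S$. In each case we choose $L$ and $\eta$ so that (9) is at most $n$. We may assume $L\ge3$, since otherwise the claimed bound is nonpositive for a small enough $c$. For the instance of Lemma 4, an $\epsilon$-estimate determines $\beta$ whenever $\epsilon(KL+1)<1$.

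- For (i), take
$$L=\Big\lfloor\min\Big\{\frac1{6\epsilon},\Big(\frac n{17\log N}\Big)^{1/3}\Big\}\Big\rfloor,\qquad\eta=\frac1L.$$
Then $G\le4$, so we may use $K=5$. Also $\epsilon(5L+1)<6\epsilon L\le1$. The estimate determines the parity of $v_L$.

- For (ii), take
$$L=\Big\lfloor\min\Big\{\Big(\frac{nB^2}{1088\log N}\Big)^{1/3},\frac n{68\log N}\Big\}\Big\rfloor,\qquad\eta=\min\Big\{\frac12,\frac B{8L}\Big\}.$$
Since $1-\eta\ge4^{-\eta}$ on $[0,1/2]$, we have $G\le2^{B/4}$. Use $K=\lfloor G\rfloor+1$. As $L\le n\le2^{B/4}$, we get $KL+1\le3\cdot2^{B/2}<2^B$. The weights are within the stated bound, and the estimate again determines the parity of $v_L$.

- For (iii), take $L=\lfloor n/(68\log N)\rfloor$, $\eta=1/2$ and unit weights. The objective equals $L-\Lambda$, so Lemma 3 makes $x^*$ the unique optimum. It is also the only nonnegative point that meets all node constraints with equality. The variable it selects in layer $L$ determines $v_{L-1}$.

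In every case, the answer gives the parity of $v_r$, with $r=L$ or $r=L-1$.

List the variables of the odd layers first and those of the even layers second. By (8), Alice can generate the first part and Bob the second. They simulate an algorithm with $P$ iterations by passing its memory back and forth. Including Bob's final answer, this uses $2P$ messages of at most $S$ bits each.

Suppose $2P\le r-1$. Since $r\le n\le S$, the protocol communicates at most $S^2$ bits. But (7) requires $\Omega(S^3)$ bits, which is a contradiction for large $n_0$. Therefore $P\ge r/2\ge(L-1)/2$. Substituting the three values of $L$ proves Theorem 2.

## VI. Modified Algorithm for Exact Matching

For matching, Lemma 1 also gives an exact algorithm with nearly linear memory. The graph need not be bipartite, and the optimum need not be unique.

**Theorem 3:** For a simple graph with $n$ vertices and integer edge weights in $[1,w^*]$, a maximum weighted matching can be found with probability at least $9/10$ in $O(n\log n\log(nw^*))$ iterations, using $O(n\log^2(nw^*))$ bits.

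A *price system* $D$ assigns nonnegative integers $y_u$ to vertices and $y_Q$ to odd vertex sets $Q$ of size at least 3. The sets with positive price must be laminar, meaning that any two are nested or disjoint. For every pair $uv$ of vertices, define

$$D(uv)=y_u+y_v+\sum_{Q\ni u,v}y_Q,\qquad \mathrm{val}(D)=\sum_uy_u+\sum_Q\frac{|Q|-1}2\,y_Q.$$

Every matching $M$ of vertex pairs satisfies $\sum_{f\in M}D(f)\le\mathrm{val}(D)$. We say that $D$ *covers* weights $a$ if $D(f)\ge a_f$ for every edge $f$. Cunningham and Marsh [11] proved that nonnegative integer weights are always covered by a price system whose value equals the maximum matching weight.

Let $R=nh$, and let $\tau_0$ be the least power of two that is at least $Rw^*$. At scale $\tau$, use the weights $\hat w_f=Rw_f+\tau g_f$. This gives **Algorithm 2**:

---

1) Start with $\tau=\tau_0$, vertex prices $(h+1)\tau_0$, and no set prices.

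2) Read the edges and store $F=\{f:D(f)<\hat w_f+\tau\}$.

3) Give each edge in $F$ the weight $\hat w_f$. Give every other vertex pair the weight $\max\{0,D(f)-\tau\}$. For these auxiliary weights, find a maximum matching $M$ containing no pair of weight zero. Replace $D$ by a covering price system whose value equals the weight of $M$.

4) If $M\subseteq F$ and $\tau=1$, output $M$ and stop. If $M\subseteq F$ and $\tau>1$, halve $\tau$. Return to step 2.

---

The initial $D$ covers $\hat w$. Suppose this holds before step 3. The auxiliary weight of every actual edge is then at least $\hat w_f$, so the new $D$ also covers $\hat w$. Halving $\tau$ preserves this property.

The auxiliary weight of every pair is at most its old value $D(f)$, so $\mathrm{val}(D)$ never increases. If $M$ contains a pair outside $F$, then $\mathrm{val}(D)$ falls by at least $\tau$. Otherwise $M$ is an actual matching whose $\hat w$-weight equals the new $\mathrm{val}(D)$, so it is optimal for $\hat w$.

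The first scale therefore takes at most $n(h+1)+1$ iterations. When the scale changes from $2\tau$ to $\tau$, the last matching loses at most $nh\tau/2$ in weight. Its new weight is a lower bound on $\mathrm{val}(D)$ throughout the new scale, which therefore takes at most $nh/2+1$ iterations. There are $O(\log(nw^*))$ scales, and $h=O(\log n)$.

At $\tau=1$, the perturbation adds at most $nh/2<R$ to any matching. Hence the output is optimal for the original weights.

It remains to bound the memory. All prices are at most $n(h+1)\tau_0$, and a laminar family has $O(n)$ sets and an $O(n\log n)$-bit description. So there are $2^{O(n\log(nw^*))}$ possible pairs $(D,\tau)$. Apply Lemma 1 to the vectors

$$j_f=\lfloor(D(f)-Rw_f)/\tau\rfloor,$$

with a suitable $k=O(n\log(nw^*))$. With probability at least $9/10$, every stored set has fewer than $32k$ edges.

The auxiliary weights can be computed on demand from $F$ and $D$. Step 3 then fits in the stated memory even by exhaustive search over matchings and price systems. We make no claim about its running time. Theorem 3 is proved.

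## VII. Comparison with Earlier Work

*Lower Bounds:* Assadi, Karpov and Zhang [7] proved a trade-off between passes and memory for two-dimensional LPs. It gives at most logarithmically many passes in $m$, and does not address growth with the dimension.

Pointer chasing has been embedded in matching by Guruswami and Onak [12], and in minimum cut by Assadi, Chen and Khanna [13]. The latter obtain polynomially many passes, using exponentially growing weights. Both results concern graphs, which fit in roughly quadratic memory. Theorem 2 allows any polynomial memory, and part (i) needs only constant weights and moderate accuracy. The use of complementary sets in (8) is familiar from communication bounds for auctions [14]. Lemma 3 controls fractional solutions along a whole chain of such sets.

The exponent $1/3$ also appears in Nemirovski's lower bound for parallel convex optimization [15], later raised to $1/2$ in [16]. Those bounds restrict the algorithm to local oracle queries. Here the algorithm sees the entire input in every iteration.

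*Memory Requirements:* Assadi [17] approximates MWM in $\tilde O(1/\epsilon)$ passes by repeated sampling and solving, with samples of size $\tilde O(n/\epsilon)$. Algorithm 1 has the same order of iterations on every instance of (1), and its storage depends only logarithmically on $1/\epsilon$. The first-order method of [18] uses $O(n)$ words, but on general LPs its iteration count also grows with a norm of the constraint matrix.

Lemma 1 combines two known ideas. One is the union bound over dual solutions used in [17]. The other is that exponential random shifts leave few near ties, as in [19].

*Exact Matching:* For bipartite graphs with polynomially bounded weights, [8] gives $\tilde O(\sqrt m)$ passes and $\tilde O(n)$ memory. For unweighted bipartite graphs, [18] gives $n^{3/4+o(1)}$ passes. Theorem 3 does not improve these bounds. Its contribution is to weighted nonbipartite graphs, where the memory of the approximation schemes [17], [20] grows polynomially with $1/\epsilon$.

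## VIII. Conclusion and Discussion

A unique integral LP optimum does not make a packing problem quickly solvable by message passing, under any update rule with memory polynomial in the number of constraints. In this model, with polynomially many variables, Clarkson's method is optimal for exact solution and Algorithm 1 is optimal for $\epsilon\ge n^{-1/3}$, both up to logarithmic factors.

We have not closed the gap between $n^{1/3}$ and $n^{1/2}$ at inverse polynomial accuracy. Better sets in Lemma 2 cannot close it, because Alon's rank bound [21] shows that, for the values of $N$ used here, the block size is optimal up to a logarithmic factor.

The hard instances attach each variable to many nodes, so Theorem 2 gives no lower bound for matching itself. Our algorithms also solve a small problem centrally in each iteration. It would be interesting to obtain the bound of Theorem 1 with updates that are local to the constraint nodes, as those of [1] are.
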